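# Limits of Shift and Progressive Sampling for DFT Computation with Random Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shift and progressive sample algorithm of Pochimireddy, Siripuram and Osgood computes the DFT of a signal whose length $N$ is a power of 2 and whose frequency support is a known random set of expected size $k$. It uses a fixed number $\eta$ of shifts per stage. We prove three limits, each holding with high probability as $k\to\infty$ with $k=o(N)$.

First, for odd $\eta$ the algorithm succeeds when $k\ll N^{(\eta+1)/(\eta+2)}$ and fails when $k\gg N^{(\eta+1)/(\eta+2)}$. No fixed $\eta$, with any choice of shifts, covers the whole range $k=O(N^\alpha)$, $\alpha<1$, for which it was proposed. Second, its samples do not determine the signal at any fixed oversampling factor below $2^{1/\eta}$. For $\eta=1$ the factor 2 is attained when $k=o(N^{2/3})$ is a power of 2. Third, for fixed $\varepsilon$, any algorithm that reads $(1+\varepsilon)k$ samples and solves blocks of aliasing equations with back substitution must place $k/2$ unknowns in systems of size $\Omega(\varepsilon^{-2})$. With retuned parameters, progressive sampling attains this order on average when $k\le N^{1-\varepsilon/9}$.

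## I. Introduction

This paper concerns the limits of computing a Discrete Fourier Transform (DFT) from small systems of equations when the frequency support is given. Throughout, $N$ is a power of 2 and
$$\mathcal Ff(j)=\sum_{m\in\mathbb Z_N}f(m)e^{-2\pi ijm/N}.$$
We write $\mathbb B^J$ for the signals whose DFT vanishes off $J\subseteq\mathbb Z_N$. The task is to find $\mathcal Ff$ on $J$ from few samples of $f\in\mathbb B^J$.

Pochimireddy, Siripuram and Osgood [1] measure the numerical stability of an algorithm for this task by the sizes of the systems it solves. Their *shift and progressive sample* algorithm takes $\eta$ shifts of the signal at each stage and halves the sampling rate between stages. Underdetermined systems are merged until they become square. For random $J$ of expected size $k=O(N^\alpha)$, $\alpha<1$, their main theorem asserts success with $O(k\log k)$ operations and systems of average size $O(1)$. The proof asks only for $\eta\ge13$, and this means at least about $26k$ samples. We ask:

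> *(Limits of progressive sampling)* How dense can the support be, how few samples can be read, and how small can the systems be?

An example shows that density matters. For $\eta=1$, the smallest merged system has determinant
$$\pm(x_1-x_2)(x_3-x_4)(x_1+x_2-x_3-x_4),$$
where the $x_i$ are the roots of unity attached to four frequencies [1]. This vanishes if $x_2=-x_1$ and $x_4=-x_3$. The event has probability of order $(k/N)^2$, and a run has order $k$ opportunities for it. So the algorithm breaks down once $k\gg N^{2/3}$.

Our main work is to show that it does not break down earlier, although the merged systems have unbounded size, and to do the same for every odd $\eta$. We then turn to the number of samples, and to its tradeoff with system size.

## II. Problem setup and result summary

As in [1], each element of $\mathbb Z_N$ belongs to $J$ independently with probability $k/N$. We always let $k\to\infty$ with $k=o(N)$, keeping $\eta$ and $\varepsilon$ fixed. "With high probability" (whp) means with probability $1-o(1)$, and $\log$ is to base 2.

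If an algorithm solves systems with $w_1,w_2,\dots$ unknowns, we put
$$R=\frac1k\sum_i w_i^2 .$$
Up to the factor $|J|/k=1+o(1)$, this is the size of the system containing an unknown, averaged over the unknowns. Up to the same factor, it is at least the plain average of the $w_i$ used in [1, Definition 1]. We make no claims about condition numbers.

The results are stated formally in Section VIII.

1. **Density (Theorem 1).** For every $\eta\ge1$, the algorithm of [1] succeeds whp if $k=o(N^{(\eta+1)/(\eta+2)})$. For odd $\eta$ this is the exact threshold. For every $\eta$ and every choice of shifts, it fails whp if $k\ge N^{1-1/(16\eta)}$. Thus [1, Theorem 1] is false with $\eta$ independent of $\alpha$, and true when $\eta+2>1/(1-\alpha)$.
2. **Samples (Theorem 2).** The sampling pattern needs an oversampling factor of at least $2^{1/\eta}$, whatever the shifts and the decoder. For $\eta=1$ and $k=o(N^{2/3})$ this is sharp.
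3. **System size (Theorem 3).** Every *aliasing algorithm* (Definition 1) reading $(1+\varepsilon)k$ samples has $R=\Omega(\varepsilon^{-2})$. Progressive sampling achieves $ER=O(\varepsilon^{-2})$ when $k\le N^{1-\varepsilon/9}$.

For even $\eta$ we only bracket the density threshold. Also, the failures in Theorem 1 concern the rule in [1] of solving a system as soon as it has enough equations. A variant that postpones singular systems escapes those examples, but it remains subject to the lower bounds in Theorems 2 and 3.

## III. Related work

The closest work is [1], which builds on the single-rate shift and sample algorithm of [2]. Merging trees, skewness and merging polynomials all come from [1], and our Lemma 5 strengthens its proof that merging polynomials are nonzero. The discrepancy with Theorem 1 arises because [1, Lemma 7] concerns a single merging matrix, whereas a run meets order $k$ of them.

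Shifted downsampling is also used in sparse FFT algorithms for unknown support [3]–[5]. In particular, [5] halves the sampling rate between stages, but it decodes each bin separately. The peeling algorithm of [3] needs $N$ to have coprime factors. Our singular examples are assembled from Dirac combs, the extremal signals of the discrete uncertainty principle [6].

For $\eta=1$, the skewness recursion of [1] turns out to be the Derrida–Retaux recursion of statistical physics [7]–[9], which has a known interpretation as parking on a tree [10]. We use one theorem about its critical point. Our Lemma 8 adapts an argument of [7], in the form given in [9, Section 3], to $\eta>1$.

There are general bounds on the torsion cosets in a hypersurface [11], [12], but their constants grow too quickly with the number of variables for our purpose. Lemma 6 avoids this dependence by using the standard device of power maps [13], [14].

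## IV. Congruence trees

A *node* at level $l$ is a residue class $v$ modulo $2^l$. Its children are the two classes modulo $2^{l+1}$ inside it. Its *label* is $J\cap v$ and its *weight* is $\mu(v)=|J\cap v|$. We keep nodes with empty labels.

Put $x_j=e^{-2\pi ij/N}$. Shifting $f$ by $t$, downsampling to $2^l$ points and taking an FFT gives, up to a known factor,
$$\sum_{j\in J\cap v}x_j^{\,t}\,\mathcal Ff(j)\qquad\text{for each node }v\text{ at level }l. \tag{1}$$
We call this equation the *row* $(v,t)$, and we call $t$ its *index*.

The algorithm starts at a level $r$, whose nodes are the *leaves*. A node at level $r-h$ has *height* $h$. Write
$$n=N/2^r,\qquad \lambda=k/2^r .$$
The leaf weights are independent $\mathrm{Binomial}(n,k/N)$ variables with mean $\lambda$. The choice in [1] is $r=\lceil\log k\rceil$, so that $1/2<\lambda\le1$.

At height $h$ the algorithm uses the shifts $\eta h\le t<\eta(h+1)$. It therefore reads at most $\eta(2^{r+1}-1)$ samples. The *skewness* of a node is the number of equations it still lacks:
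$$s(v)=(\mu(v)-\eta)_+\ \text{ at a leaf},\qquad s(v)=(s(v_1)+s(v_2)-\eta)_+\ \text{ otherwise}, \tag{2}$$
where $v_1,v_2$ are the children of $v$. The node is *resolved* if $s(v)=0$.

The set $U(v)$ of unknowns at a leaf is its label. At any other node it is the union of $U(v_i)$ over the unresolved children. Put $w(v)=|U(v)|$.

A resolved node $v$ with $w(v)>0$, together with the unresolved nodes connected to it from below, forms a *complete merging tree*. Its *merging matrix* has columns $U(v)$. Its rows are all rows of the unresolved nodes, followed by as many initial rows of $v$ as make it square. At least one row of $v$ is needed. Treating the $x_j$ as variables, its determinant is the *merging polynomial*, which has integer coefficients.

The algorithm *succeeds* if the root is resolved and every merging matrix is invertible, and otherwise it *fails*. The sizes $w_1,w_2,\dots$ of these matrices depend only on the leaf weights.

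## V. Singular merging matrices

For a power of two $g\le n$, a *$g$-gon* is a coset of $(N/g)\mathbb Z_N$. It lies in a single leaf, and the product of $z-x_j$ over it has the form $z^g-\text{const}$. In this section $r=\lceil\log k\rceil$.

Write $\eta=qu$ with $q$ a power of 2 and $u$ odd, and set
$$c_\eta=2\eta+q-u .$$
Then $c_\eta=\eta+1$ for odd $\eta$, and $c_\eta\le3\eta-1$ always.

**Lemma 1.** *If $k/n^{c_\eta}\to\infty$, then whp some merging matrix is singular.*

*Proof.* Consider the following labels for the four leaves below a node of height 2.

- One leaf holds a union of $(u+1)/2$ distinct $2q$-gons, which has $\eta+q$ elements.
- Its sibling holds such a union with $q-1$ elements deleted from one polygon, which leaves $\eta+1$ elements.
- The other two leaves are empty.

The two occupied leaves have skewness $q$ and $1$, so they merge. The merging matrix has the rows $t<\eta$ at each leaf and the common rows $t=\eta,\dots,\eta+q$.

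On each leaf, the $x_j$ are roots of a monic polynomial of degree $\eta+q$ whose exponents are multiples of $2q$. Its other terms therefore have degree at most $\eta-q$. Hence the row of index $\eta+q$ is a combination of leaf rows, and the matrix is singular.

There are $\Omega(n^{u+1})$ such labelings. Each has probability $\Omega(n^{-(2\eta+q+1)})$, since $k/N=\lambda/n$. So each of the $2^{r-2}$ nodes of height 2 has such a labeling independently with probability $\Omega(n^{-c_\eta})$. ∎

One might hope to avoid this by changing the shifts, or by keeping all $\eta$ rows at the root of a merging tree. Neither is enough.

**Lemma 2.** *Let $k\ge N^{1-1/(16\eta)}$. Whp the following holds for all integers $\delta_0,\delta_1,\dots$. If the rows of index $t$ use the shift $\delta_t$, then some merging matrix has dependent columns, even with all rows of its root included.*

*Proof.* Let $g$ be the power of 2 with $2\eta\le g<4\eta$. Consider two possible labels for a node of height $4g$:

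- (A) a single $2g$-gon;
- (B) four $g$-gons, one in each leaf below some node of height 2.

Each has probability $\Omega(n^{4-4g})$. Since $k\ge n^{16\eta-1}$ and $n\to\infty$, both occur whp. Each produces a complete merging tree within that node's subtree.

In (A) the available indices are $t<T:=\eta\lceil2g/\eta\rceil$. Up to a scalar, a row depends only on $\delta_t$ modulo $2g$. Suppose the columns are independent. Then $\delta_0,\dots,\delta_{T-1}$ cover all residues modulo $2g$, and so they cover every residue modulo $g$ at least twice.

In (B) the skewness is $g-\eta>0$ at the leaves and $2g-3\eta>0$ at height 1. The rows needed run up to index $4g-4\eta-1\ge2g-1$. So, with all rows of the root included, every index $t<T$ appears. There are at most $4g+\eta-1$ rows.

The rows with $\delta_t\equiv\rho\pmod g$ span at most four dimensions, one for each polygon. Suppose $a_\rho\ge1$ of the leaf shifts $\delta_0,\dots,\delta_{\eta-1}$ lie in this class. Then the class has at least $\max(4a_\rho,5)\ge4+a_\rho$ rows. Since $\sum_\rho a_\rho=\eta$, the rank is at most $4g-1$, while there are $4g$ columns. ∎

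## VI. Analysis

We first show that the algorithm collects enough equations, and then that its matrices are invertible. The external results we use are listed in Section IX.

### A. Correctness – part 1

**Lemma 3.** *Suppose that either (i) $1/2<\lambda\le1$, or (ii) $\eta\ge16$ and $1\le\lambda\le2\eta-16$. Then the root is resolved whp. Moreover, for each integer $p\ge1$,*
$$E\sum_i w_i^p\le C_p\,\eta^{2p-2}k,$$
*where $C_p$ depends only on $p$.*

*Proof.* Fix $\theta>0$ and put $\beta=e^{\theta/\eta}$. For $v$ of height $h$ and $p\ge1$, define
$$b_h=e^{-\theta}E\beta^{s(v)},\qquad m_h^{(p)}=e^{-\theta}E\big[w(v)^p\beta^{s(v)};\,s(v)>0\big].$$
If $v$ is an unresolved internal node, then $\beta^{s(v)}=e^{-\theta}\beta^{s(v_1)}\beta^{s(v_2)}$. Expanding $w(v)^p$ and using the independence of the two subtrees gives
$$m_{h+1}^{(p)}\le2b_h\,m_h^{(p)}+\sum_{0<i<p}\binom pi m_h^{(i)}m_h^{(p-i)} . \tag{3}$$
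Also, for $v$ of height $h+1$,
$$Ew(v)^p\le2^pe^\theta m_h^{(p)}. \tag{4}$$
By (2), $\beta^{s(v)}$ is a nondecreasing convex function of the leaf weights. So, by Tool 1, we may bound $b_h$ using Poisson leaf weights of any mean at least $\lambda$.

*Case (i).* Increasing $\eta$ can only decrease $s(v)$ and $w(v)$. We therefore take $\eta=1$ and $\theta=\ln2$.

Let $Y$ be Poisson with mean 1 and let $X_0=(Y-1)_+$. The function $(x-1)2^x$ has the same value at $-1$ and $0$, so
$$E\big[(X_0-1)2^{X_0}\big]=E\big[(Y-2)2^{Y-1}\big]=0.$$
This is exactly the critical condition in Tool 2. Hence $2b_h=E2^{s(v)}\le a_h$ for a fixed sequence $a_h\to1$. The root is unresolved with probability at most $a_r-1\to0$.

The quantities $m_0^{(p)}$ are bounded in terms of $p$. Induction on $p$ in (3) now gives $m_h^{(p)}=O_{p,\gamma}(\gamma^h)$ for every $\gamma>1$. Take $\gamma=3/2$ and sum (4) over the tree, which has $2^{r-h}$ nodes at height $h$. Including the leaves, we get $\sum_vEw(v)^p=O_p(k)$.

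*Case (ii).* Take $\theta=4$ and $y_h=2^{h+5}/\eta$. To bound $b_h$, use Poisson leaf weights of mean $2\eta-16$.

Let $P_h$ be the probability that the quantity inside $(\cdot)_+$ in (2) is negative at height $h$. That quantity is at least $\mu(v)-\eta(2^{h+1}-1)$. If $y_h\le1$, it can be negative only when $\mu(v)$ is at least $\eta/2$ below its mean. By Tool 1, we then have $P_h\le e^{-2/y_h}\le y_h^2$.

Since $\beta^{x_+}\le\beta^x+\mathbf 1_{x<0}$, it follows that
$$b_h\le b_{h-1}^2+e^{-4}\min(1,y_h^2).$$
This also holds for $h=0$ if we set
$$b_{-1}=\exp\big((\eta-8)(e^{4/\eta}-1)-4\big)\le e^{-16/\eta}\le\frac1{1+y_{-1}}.$$
For $0\le y\le1$ we have
$$\frac1{1+2y}-\frac1{(1+y)^2}\ge\frac{y^2}{12}\ge e^{-4}(2y)^2 .$$
By induction, $b_h\le1/(1+y_h)$ up to and including the first height $h_0$ with $y_{h_0}>1$. Therefore $b_{h_0}\le1/2$, and $b_h\le1/3$ for $h>h_0$.

Return to the binomial weights. A node $v$ of height $h_0$ has mean weight $\Lambda=2^{h_0}\lambda\in[1,\eta^2/8]$. Using $w(v)\le\mu(v)$ and $\beta^{s(v)}\le e^{\mu(v)}$, and splitting at $\mu(v)=20\Lambda$, we get
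$$m_{h_0}^{(p)}\le(20\Lambda)^p+p!\,e^{-20\Lambda}Ee^{3\mu(v)}\le(20\Lambda)^p+p!.$$
Now (3) gives $m_h^{(p)}=O_p(\Lambda^p)$ for all $h\ge h_0$. It also shows that $m_h^{(1)}$ decays geometrically, so the root is resolved whp.

By (4), the systems above height $h_0$ contribute $O_p(2^{r-h_0}\Lambda^p)$ to $E\sum w_i^p$. The systems at or below a node $v$ of height $h_0$ have disjoint unknowns, so they contribute at most $E\mu(v)^p=O_p(\Lambda^p)$. Finally, $2^{r-h_0}\Lambda^p=k\Lambda^{p-1}$. ∎

### B. Correctness – part 2

Fix a complete merging tree, with column set $A$, size $w=|A|$ and merging polynomial $Q$. The Schwartz–Zippel lemma bounds the probability that $Q$ vanishes by about $w^2/n$. To match Lemma 1, we need $n^{\eta+1}$ in the denominator.

Give the row $(v,t)$ the parent $(v',t+1)$, where $v'\supseteq v$. The rows containing a frequency $j$ then form a path, with one row of each index.

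An *assignment* of $A'\subseteq A$ is an injective map $\pi$ sending each $j\in A'$ to a row on its path. Its *cost* is the sum of the indices of these rows. The *greedy* assignment takes the elements one at a time and gives each the first free row on its path.

**Lemma 4.** *The image $\mathcal R(A')$ of the greedy assignment does not depend on the order of the elements, and $\mathcal R(A)$ is the row set of the merging matrix. An assignment of $A'$ has minimum cost if and only if its image is $\mathcal R(A')$.*

*Proof.* Move each $j$ along its path until it reaches $\pi(j)$. Let $\mathrm{in}(\rho)$ and $\mathrm{out}(\rho)$ count the elements that enter and leave the row $\rho$. The cost is $\sum_\rho\mathrm{out}(\rho)$, and $\rho$ is in the image exactly when $\mathrm{in}(\rho)-\mathrm{out}(\rho)=1$.

Every assignment satisfies $\mathrm{out}(\rho)\ge(\mathrm{in}(\rho)-1)_+$, and a greedy one has equality at every row. By induction on the index, the greedy counts do not depend on the order and are minimal at every row. The counts determine the image, and the image determines the cost. This proves the first and last claims. For $A'=A$, applying the equality to the $\eta$ rows of a node gives (2), which identifies $\mathcal R(A)$. ∎

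A greedy assignment of $A$ uses only indices below $w$. Hence $\deg Q\le w^2$.

We work in the torus $(\overline{\mathbb Q}^{\,*})^w$. A *torsion coset* is a translate of a connected algebraic subgroup by a point whose coordinates are roots of unity.

**Lemma 5.** *The polynomial $Q$ does not vanish identically on any torsion coset of codimension $c\le\eta$ that contains a point $x$ with distinct coordinates.*

*Proof.* There is a subspace $W\subseteq\mathbb Q^A$ of codimension $c$ such that the coset contains the curve $z\mapsto(x_jz^{\omega_j})_{j\in A}$ for every integer vector $\omega\in W$. We find such a curve on which $Q$ has a nonzero leading coefficient.

*Choice of $\omega$.* Call distinct $j,j'$ *tied* if $\omega_j=\omega_{j'}$ throughout $W$. Let $S$ be the set of elements that are tied to some other element.

View the coordinates as linear forms on $W$. Choose a basis for those in $S$, and extend it to a basis $B\subseteq A$ of all of them. Then $|A\setminus B|=c$. Each class of tied elements has at most one member in $B$ and at least one outside it. So $|B\cap S|\le c$.

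There is a vector in $W$ equal to $0$ on $B\cap S$ and to $1$ on $B\setminus S$. It vanishes on all of $S$. Perturb it slightly to a vector $\omega\in W$ in which only tied coordinates are equal. Then $L=\{j:\omega_j<1/2\}$ satisfies
$$S\subseteq L\subseteq(B\cap S)\cup(A\setminus B),\qquad\text{so}\qquad |L|\le2c\le2\eta. \tag{5}$$
Keep this set $L$, and multiply $\omega$ by a positive integer to clear denominators.

*The leading coefficient.* Let $\omega^{(1)}<\dots<\omega^{(m)}$ be the values taken by $\omega$. Put $A_i=\{j:\omega_j\le\omega^{(i)}\}$ and $A_0=\emptyset$.

The terms of the determinant correspond to the assignments $\pi$ of $A$ onto $\mathcal R(A)$. The exponent of $z$ in the term of $\pi$ is
$$\omega^{(m)}\operatorname{cost}(\pi)-\sum_{i<m}\big(\omega^{(i+1)}-\omega^{(i)}\big)\operatorname{cost}(\pi|_{A_i}).$$
The first summand is the same for all terms. By Lemma 4, the exponent is largest exactly when $\pi(A_i)=\mathcal R(A_i)$ for every $i$. The greedy assignment in increasing order of $\omega_j$ shows that this is attainable. So the coefficient of the largest power is, up to sign, the product of the minors at $x$ with
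$$\text{rows }\ \mathcal R(A_i)\setminus\mathcal R(A_{i-1})\qquad\text{and columns }\ A_i\setminus A_{i-1}.$$

Outside $L$ there are no ties. Each minor there is a single entry $x_j^t\ne0$.

By (5), at most one leaf has more than $\eta$ elements of $L$. The elements of $L$ in any other leaf receive rows of their own leaf. Consequently, within every leaf, the elements of $L$ receive the indices $0,1,2,\dots$ in turn.

Each minor with columns in $L$ is therefore block triangular, with one diagonal block per leaf. Each diagonal block is $(x_j^t)$ with consecutive exponents $t$ and distinct nonzero $x_j$, so it is invertible. ∎

The next lemma converts this into a bound whose constants do not depend on the number of variables. We write $x^d$ for the coordinatewise power of a point, and $X^d$ for the image of a variety $X$ under this map.

**Lemma 6.** *Let $Z$ be a nonempty set of zeros of a polynomial $Q$ of degree at most $D$, and suppose $Z$ is closed under $x\mapsto x^d$ for all odd $d\ge1$. Let $c\ge1$, and suppose $Q$ does not vanish identically on any torsion coset of codimension less than $c$ that meets $Z$. Then $Z$ lies in a variety of pure codimension $c$ and degree at most $(2D)^{3^{c-1}}$.*

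*Proof.* For $e=1,\dots,c$ we construct a variety $V_e$ of pure codimension $e$ and degree at most $D_e$, with $Z\subseteq V_e\subseteq\{Q=0\}$. The hypothesis gives $Q\ne0$, so we start with $V_1=\{Q=0\}$ and $D_1=D$.

Let $e<c$, and let $X$ be an irreducible component of $V_e$ that meets $Z$. By hypothesis, $X$ is not a torsion coset. By Tool 4, the irreducible varieties $X^d$, $d=1,3,\dots,2D_e+1$, are distinct. They have the same dimension as $X$, and $V_e$ has at most $D_e$ components. So one of them, say $X^d$, is not contained in $V_e$.

By Tool 3, some polynomial $G$ of degree at most $D_e$ vanishes on $V_e$ but not on $X^d$. Then $G(x^d)$ vanishes on $Z$ but not on $X$. Its zero set in $X$ has pure codimension $e+1$ and degree at most $dD_e\deg X$.

Let $V_{e+1}$ be the union of these sets over the components $X$ that meet $Z$. We may take $D_{e+1}=3D_e^3$, and then $2D_{e+1}\le(2D_e)^3$. ∎

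**Lemma 7.** *Conditioned on all leaf weights, a merging matrix of size $w$ is singular with probability at most $2(2w^2)^{3^\eta}n^{-\eta-1}$.*

*Proof.* The bound exceeds 1 if $w^2>n$, so assume $w^2\le n$. Order the elements of each leaf at random. Then $(x_j)_{j\in A}$ is uniform among the points with distinct coordinates in a product of $w$ sets of size $n$. There are at least $n^w/2$ such points.

Let $Z$ be the set of zeros of $Q$ whose coordinates are distinct $N$-th roots of unity. We may assume it is nonempty. Since $N$ is a power of 2, raising these roots to an odd power is a Galois automorphism. Since $Q$ has integer coefficients, $Z$ is closed under odd powers.

By Lemma 5, we can apply Lemma 6 with $c=\eta+1$ and $D=w^2$. By Tool 3, the product set contains at most $(2w^2)^{3^\eta}n^{w-\eta-1}$ points of $Z$. ∎

### C. Complexity

The operation count has the same three parts as in [1]. The FFTs cost $O(\eta r2^r)$. Each coefficient appears in $\eta(r+1)$ rows, so subtracting known coefficients costs $O(\eta r|J|)$. Gaussian elimination costs $O(\sum w_i^3)$.

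**Corollary 1.** *In either case of Lemma 3, the expected complexity is $O_\eta(k\log k)$ and $ER=O(\eta^2)$. If also $k=o(N^{(\eta+1)/(\eta+2)})$, the algorithm succeeds whp.*

*Proof.* The first two claims follow from Lemma 3 with $p=3$ and $p=2$. By Lemma 7, and Lemma 3 with $p=2\cdot3^\eta$, the expected number of singular merging matrices is
$$O_\eta(k\,n^{-\eta-1})=O_\eta(k^{\eta+2}/N^{\eta+1})=o(1).$$
The root is resolved whp by Lemma 3. ∎

## VII. Lower bounds

### A. Number of samples

**Lemma 8.** *Fix $\lambda_0>\eta2^{1-1/\eta}$. If $\lambda\ge\lambda_0$ and $r\to\infty$, then whp the root is unresolved.*

*Proof.* By monotonicity we may take $\lambda=\lambda_0$. First let the leaf weights be Poisson with mean $\lambda_0$, and let $Y_h$ denote $s(v)/\eta$ at height $h$.

For $1<\sigma<2$, put $\phi(y)=((\sigma-1)y-1)\sigma^y$. On $[-1,0]$, convexity gives $\sigma^{-y}\le1-(\sigma-1)y$. Hence $\phi(y_+)\ge\phi(y)$ for all $y\ge-1$. For a leaf weight $\mu$, this yields
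$$E\phi(Y_0)\ge E\phi(\mu/\eta-1)=\Big((\sigma-1)\sigma^{1/\eta}\frac{\lambda_0}\eta-\sigma\Big)E\sigma^{\mu/\eta-1}.$$
Fix $\sigma$ close enough to 2 that the right side is positive. We also have
$$\phi(y+y'-1)\ge\sigma^{-1}\big(\phi(y)\sigma^{y'}+\phi(y')\sigma^y\big).$$
So $E\phi(Y_{h+1})\ge(2/\sigma)E\phi(Y_h)$, and therefore $E\phi(Y_h)\to\infty$.

Suppose that $EY_h\le1$ for all $h$. By (2), $Y_{h+i}$ is at least a sum of $2^i$ copies of $(Y_h-i)_+$. This gives $\Pr(Y_h\ge i+1)\le2^{-i}$ for all $h$ and $i$. Since $\sigma<2$, the sequence $E\phi(Y_h)$ is then bounded, a contradiction. Thus $Es(v)>\eta$ at some fixed height $h$.

The binomial weights converge in law to Poisson weights. By Fatou's lemma, $\liminf Es(v)>\eta$ at this height for them too. Finally,
$$s(\text{root})\ge\sum_{v\text{ of height }h}(s(v)-\eta).$$
The $2^{r-h}$ terms are independent with bounded variance, so the sum is positive whp by Chebyshev's inequality. ∎

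### B. Size of the systems

We now allow any combination of shifts and sampling rates.

**Definition 1.** An *aliasing algorithm* chooses cosets of subgroups of $\mathbb Z_N$, possibly depending on $J$, and reads $f$ on their union. Each coset with $2^l$ points supplies one equation (1) at every node of level $l$. The algorithm then finds all coefficients in a sequence of steps. In each step it selects some of these equations, substitutes the coefficients already found, and solves for all remaining unknowns that appear in them. The solution must be unique, and the *size* of the system is the number of these unknowns.

This covers the submatrix method, shift and sample with uniform downsampling, and progressive sampling with any schedule of shifts.

**Lemma 9.** *There are absolute constants $c,C>0$ such that the following holds whp for each fixed $0<\varepsilon\le1/2$. Every aliasing algorithm that reads at most $(1+\varepsilon)k$ samples*

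1. *finds at least $k/2$ coefficients in systems of size at least $c\varepsilon^{-2}$, and*
2. *solves at most $C\varepsilon\log(1/\varepsilon)\,k$ systems.*

*Proof.* Put $\lambda_l=k/2^l$, and let $Y_l$ be Poisson with this mean. Only boundedly many levels have $1/2\le\lambda_l\le\varepsilon^{-2}$. Whp, at each such level and for each $i\le2\lambda_l$, the fraction of nodes of weight $i$ is $\Pr(Y_l=i)+o(1)$. Also $|J|=(1+o(1))k$ whp. Fix such a $J$ and any aliasing algorithm within the sample budget.

*Wasted equations.* The subgroups of $\mathbb Z_N$ are nested. So the union of the chosen cosets with at least $2^l$ points is a disjoint union of cosets with exactly $2^l$ points. Let $e_l$ be their number. We have $e_l\le2\lambda_l$, and in particular $e_l=0$ when $\lambda_l<1/2$.

These $e_l2^l$ samples are equivalent to $e_l$ equations at each node $v$ of level $l$. Every available equation at $v$ or below is a combination of the $e_l$ equations at $v$.

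On $\mathbb B^J$, the equations at $v$ have rank at most $\mu(v)$. All the samples together have rank $|J|$. Hence $\sum_v(e_l-\mu(v))_+\le(1+\varepsilon)k-|J|$. For large $k$, this gives
$$E(e_l-Y_l)_+\le3\varepsilon\lambda_l\qquad\text{whenever }\lambda_l\le\varepsilon^{-2}. \tag{6}$$

*Light nodes.* Call a node $v$ at level $l$ *light* if $1\le\mu(v)\le e_l$. Discard from each step any equation with no remaining unknown. We claim that if a step uses an equation at $v$ and none at a proper ancestor, then $v$ is light.

No earlier step used an equation at $v$ or above, since that step would have found every coefficient in $v$. So every equation used so far, including those of this step, lies either inside $v$ or entirely outside it. After this step all $\mu(v)$ coefficients in $v$ are known. They are therefore determined by equations at $v$ or below, which have rank at most $e_l$. This proves the claim.

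*Part 1.* Put $\psi_l=\Pr(Y_l<e_l)$. Each atom of $Y_l$ is at most $\lambda_l^{-1/2}$, so
$$E(e_l-Y_l)_+=\sum_{i\ge0}\Pr(Y_l<e_l-i)\ge\sum_{i\ge0}\big(\psi_l-i\lambda_l^{-1/2}\big)_+\ge\tfrac12\psi_l^2\sqrt{\lambda_l}.$$
With (6), this gives $\psi_l\le\sqrt{6\varepsilon}\,\lambda_l^{1/4}$.

Choose the level $l^*$ whose mean $\lambda^*$ lies in $(\tfrac12 10^{-8}\varepsilon^{-2},\,10^{-8}\varepsilon^{-2}]$. We may assume $\lambda^*\ge1$, since otherwise the assertion is trivial for small $c$.

The light nodes at level $l$ contain $2^lE[Y_l;Y_l\le e_l]+o(k)=k\psi_l+o(k)$ elements of $J$. Summing the geometric series gives $\sum_{l\ge l^*}\psi_l\le0.16$. So at least $0.8k$ elements of $J$ lie in no light node of level $l\ge l^*$. Call these elements *late*.

By the claim, a late element is found in a step that uses an equation at a proper ancestor of its level-$l^*$ node. The first such step finishes that node. Thus all late elements of one level-$l^*$ node belong to the same system.

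Nodes with fewer than $\lambda^*/4$ late elements account for at most $k/4$ of them. At least $k/2$ elements are therefore in systems of size at least $\lambda^*/4$.

*Part 2.* By the claim, every step finishes a previously unfinished light node. So it suffices to count light nodes. The levels with $\lambda_l>1/\varepsilon$ have at most $2\varepsilon k$ nodes in total.

There are $O(\log(1/\varepsilon))$ other levels with $e_l\ge1$. Each has at most $(k/\lambda_l)\Pr(Y_l\le e_l)+o(k)$ light nodes. By (6),
$$\Pr(Y_l\le e_l)\le(1+\lambda_l/e_l)\,\psi_l\le3(1+\lambda_l/e_l)\,\varepsilon\lambda_l .$$
There are three cases.

- If $e_l\ge\lambda_l/2$, the level has $O(\varepsilon k)$ light nodes.
- If $e_l<\lambda_l/2$ and $\lambda_l>8\ln(1/\varepsilon)$, the same holds, because $\Pr(Y_l\le e_l)\le e^{-\lambda_l/8}\le\varepsilon$.
- The remaining levels have $\lambda_l\le8\ln(1/\varepsilon)$ and contribute $O((1+\lambda_l)\varepsilon k)$ each.

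Since the $\lambda_l$ form a geometric sequence, the total is $O(\varepsilon\log(1/\varepsilon)k)$. ∎

## VIII. Final results

Recall that $N$ is a power of 2, that $J$ is random with expected size $k$, and that $k\to\infty$ with $k=o(N)$.

**Theorem 1.** *Run shift and progressive sampling with a fixed $\eta\ge1$ and $r=\lceil\log k\rceil$.*

1. *If $k=o(N^{(\eta+1)/(\eta+2)})$, it succeeds whp, with expected complexity $O(k\log k)$ and $ER=O(1)$.*
2. *If $k/N^{c_\eta/(c_\eta+1)}\to\infty$, it fails whp. For odd $\eta$, this exponent equals $(\eta+1)/(\eta+2)$.*
3. *If $k\ge N^{1-1/(16\eta)}$, then whp it fails for every choice of integer shifts, even if the shifts depend on $J$ and no rows are discarded.*

*Proof.* Part 1 is Corollary 1. Part 2 is Lemma 1, since $n=\Theta(N/k)$. Part 3 is Lemma 2. ∎

For example, with $\eta=13$ the threshold is $k=N^{14/15}$.

**Theorem 2.** *Fix $\eta\ge1$ and $\varepsilon>0$, and suppose $\eta2^{r+1}\le(2^{1/\eta}-\varepsilon)k$. Then whp, for every choice of $\eta$ integer shifts per stage, some nonzero $f\in\mathbb B^J$ vanishes at all samples of the progressive pattern. Conversely, if $\eta=1$ and $k=2^r=o(N^{2/3})$, the algorithm succeeds whp from at most $2k-1$ samples.*

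*Proof.* If $\lambda>4\eta$, there are fewer than $k/2$ samples, and the first assertion follows by counting dimensions. Otherwise $r\to\infty$, and Lemma 8 shows that $s(\text{root})>0$ whp.

Consider the coefficient vectors on $J\cap v$ that are annihilated by all rows at $v$ and below. By induction using (2), they form a space of dimension at least $s(v)$, whatever the shifts. A nonzero such vector at the root gives the required signal, because the rows are invertible transforms of the samples.

The converse is part 1 of Theorem 1. ∎

**Theorem 3.** *Fix $0<\varepsilon\le1/2$.*

1. *Whp, every aliasing algorithm reading at most $(1+\varepsilon)k$ samples has $R=\Omega(\varepsilon^{-2})$. The plain average of its system sizes is $\Omega\big(1/(\varepsilon\log(1/\varepsilon))\big)$.*
2. *If $k\le N^{1-\varepsilon/9}$, then shift and progressive sampling with suitable $\eta$ and $r$ reads at most $(1+\varepsilon)k$ samples and succeeds whp. It has $ER=O(\varepsilon^{-2})$ and expected complexity $O_\varepsilon(k\log k)$.*

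*The constants in the bounds on system size are absolute.*

*Proof.* Part 1 follows from Lemma 9.

For part 2, choose $r$ with $18/\varepsilon\le\lambda<36/\varepsilon$, and put $\eta=\lceil\lambda/2\rceil+8$. Case (ii) of Lemma 3 applies. The number of samples is less than
$$\eta2^{r+1}\le(\lambda+18)2^r\le(1+\varepsilon)k .$$
Since $\eta+2>9/\varepsilon$, we have $k=o(N^{(\eta+1)/(\eta+2)})$. Corollary 1 completes the proof, as $\eta=O(1/\varepsilon)$. ∎

## IX. List of tools and existing results used

**Tool 1 (Standard Poisson estimates).** Let $Y$ be Poisson with mean $\Lambda$. Then $\Pr(Y\le\Lambda-a)\le e^{-a^2/(2\Lambda)}$ for $a\ge0$, and $\Pr(Y=i)\le\Lambda^{-1/2}$ for all $i$. If $X$ is binomial with mean at most $\Lambda$, then $E\phi(X)\le E\phi(Y)$ for every nondecreasing convex $\phi$. This comparison extends to independent variables by replacing them one at a time.

**Tool 2 (Critical Derrida–Retaux recursion [9, Theorem 1.2]).** Let $X_0$ be a nonconstant, nonnegative integer random variable with $E[X_02^{X_0}]=E2^{X_0}<\infty$. Let $X_{h+1}$ have the law of $(X_h+X_h'-1)_+$, where $X_h'$ is an independent copy of $X_h$. Then $E2^{X_h}\to1$.

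**Tool 3 (Degrees [15]).** The degree of a variety is the sum of the degrees of its irreducible components. Bézout's inequality states that $\deg(X\cap X')\le\deg X\deg X'$. A variety of degree $D$ is the common zero set of polynomials of degree at most $D$. A variety of pure dimension $m$ and degree $D$ contains at most $Dn^m$ points of a product of sets of size $n$. The last fact follows from Bézout's inequality by induction, slicing each component along a nonconstant coordinate.

**Tool 4 (Zhang's theorem [16]).** Let $H(x)$ be the sum of the logarithmic Weil heights of the coordinates of $x\in(\overline{\mathbb Q}^{\,*})^w$. For an irreducible subvariety $X$, let $\operatorname{ess}(X)$ be the infimum of those $a$ for which $\{x\in X:H(x)\le a\}$ is Zariski dense in $X$. This number is finite, and it is positive unless $X$ is a torsion coset.

The map $x\mapsto x^d$ is finite and multiplies $H$ by $d$, so $\operatorname{ess}(X^d)=d\operatorname{ess}(X)$. Hence, if $X$ is not a torsion coset, the varieties $X^d$, $d\ge1$, are pairwise distinct.
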